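\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}

\newcommand{\Na}{\mathbf{a}}
\newcommand{\Nb}{\mathbf{b}}
\newcommand{\Nc}{\mathbf{c}}
\newcommand{\Nr}{\mathbf{r}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{Thresholds for Safe and Perfectly Secure Two-Step Protocols in
Russian Cards Problems, up to a Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Thresholds for Two-Step Protocols in Russian Cards Problems}
\institute{}
\maketitle

\begin{abstract}
Players $A$, $B$ and $C$ get $\Na$, $\Nb$ and $\Nc\geq 1$ cards from a deck of
$n=\Na+\Nb+\Nc$ cards. With one public announcement $A$ has to tell $B$ her hand,
while $C$ must not learn the owner of any card that she does not hold.
We determine, up to an absolute constant $K$, when this can be done.
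Even a randomized protocol needs $\Na\geq\Nc+2$ and
$\Nb>\max\{\Nc,\Nc^2/(\Na-\Nc)\}$. A deterministic protocol exists whenever
$\Na\geq\Nc+2$ and $\Nb\geq K\max\{\Nc,\Nc^2/(\Na-\Nc)\}$, and it sends
$\Theta(\Nc\log(n/\Nc))$ bits, the optimal order.
For each fixed $\Nc$ we decide all but finitely many cases exactly.

We also determine, up to a constant factor, when the announcement can leave
unchanged $C$'s probabilities about any $\delta$ cards.
This needs $\min\{\Na,n-\Na\}\geq 2\Nc+\delta$, and it can be done
deterministically when $\min\{\Na,n-\Na\}\geq 5000(\Nc+\delta)$.
For the proof we show that if $\min\{k,n-k\}\geq 5000t$, then the $k$-subsets of
an $n$-set can be partitioned into $t$-designs, each of which is a constant weight
code of Hamming distance greater than $2t$.
\end{abstract}

\section{Introduction}

A random deal of cards gives the players correlated inputs, and these can be used
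to keep secrets from an eavesdropper of unlimited computing
power~\cite{Winkler,FW}. A deal is described by a \emph{signature}
$(\Na,\Nb,\Nc)$, the hand sizes of $A$, $B$ and the eavesdropper $C$.
The deck has $n=\Na+\Nb+\Nc+\Nr$ cards, of which $\Nr$ are not dealt.
The standard case is $\Nr=0$.

In the \emph{generalized Russian cards problem}~\cite{Ditmarsch,Albert},
$A$ and $B$ have to learn each other's hands by public announcements.
In a \emph{two-step} protocol, $A$ makes an announcement that is
\emph{informative}, so $B$ learns her hand, and \emph{safe}, so $C$ cannot tell
of any card outside her own hand whether $A$ holds it. Then $B$ names the cards
of $C$. The basic question, raised by Albert et al.~\cite{Albert}, is which
signatures have such a protocol.

The conditions $\Na\geq\Nc+2$ and $\Nb>\Nc$ are necessary~\cite{Albert}.
Modular sums solve the case $\Nc=1$, $\Na,\Nb\geq3$~\cite{Additive}.
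For larger $\Nc$, finite geometries give randomized solutions for special
signatures, with $\Nb=O(\Na^2)$~\cite{Albert} and with
$\Nb=O(\Na\Nc)$~\cite{Geometric}. Swanson and Stinson~\cite{SS1,SS2} introduced
\emph{perfect $\delta$-security}, where $C$ gains no probabilistic information
about any $\delta$ cards, and obtained it from Steiner systems.
In all the infinite families of two-step solutions that we know of,
$\Nc=O(\sqrt n)$.

Our starting point is the work of Rajsbaum~\cite{Rajsbaum}, who views a
deterministic protocol as a vertex coloring of a Johnson graph. He uses coding
theory to obtain informative protocols for every $\Nc$, and notes that no general
solution is known that is both informative and safe.
Further related work is discussed in Appendix~\ref{app:related}.

\paragraph{The new approach.}
We give such a solution, in a range of signatures that is best possible up to a
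constant factor. Throughout the paper $\Nc\geq1$, and $A$ speaks first.

For $\Nr=0$ we show in Theorem~\ref{th:necessary} that an informative and safe
protocol, even a randomized one, requires
$$
\Na\geq\Nc+2 \qquad\text{and}\qquad
\Nb>\max\Big\{\Nc,\frac{\Nc^2}{\Na-\Nc}\Big\}.
$$
We show in Theorem~\ref{th:safe} that if $\Na\geq\Nc+2$ and $\Nb$ exceeds this
maximum by an absolute constant factor $K$, then there is a deterministic
protocol. It sends $\Theta(\Nc\log(n/\Nc))$ bits, which is the order needed for
being informative alone. If $\Na\geq K\Nc$, then already
$\Nb\geq\Nc+1+K\Nc/\ln(\Na/\Nc)$ suffices, so the threshold is
$\Nb=(1+o(1))\Nc+O(1)$ as $\Na/\Nc\to\infty$.
Together with a theorem of Keevash, this gives an exact answer for each $\Nc$ and
all sufficiently large decks (Corollary~\ref{cor:fixed}).

For perfect $\delta$-security we allow any $\Nr\geq0$. The condition
$\min\{\Na,n-\Na\}\geq2\Nc+\Nr+\delta$ is necessary. We show in
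Theorem~\ref{th:perfect} that
$$
\min\{\Na,n-\Na\}\geq5000(\Nc+\Nr+\delta)
$$
is sufficient, again with a deterministic protocol. Thus $C$ may hold a constant
fraction of the deck and still learn nothing about any given set of linearly many
cards.

This last result amounts to a statement about designs. Informative means that
every color class is a code, and perfectly secure means that every color class is
a design. We prove in Theorem~\ref{th:designs} that if $\min\{k,n-k\}\geq5000t$,
then the $k$-subsets of an $n$-set can be partitioned into $t$-designs, in each of
which two blocks share fewer than $k-t$ points. We are not aware of an earlier
proof that even one design exists with both strength and minimum distance linear
in $n$. Designs of linear strength, with no condition on the distance, are due to
Kuperberg, Lovett and Peled~\cite{KLP}.

The coloring is a perturbation of a modular protocol. We give the cards random
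weights modulo $Q$, and color a hand by its total weight. The color classes are
codes, and they are approximately designs. We set aside a few hands as absorbers,
and then move about half of each class to the next one, so that all classes become
exact designs. When $\Na$ or $\Nb$ is close to $\Nc$ a second method is needed.
There we build one announcement in which every hand has many substitutes, and use
a matching argument to tile the set of all hands with permuted copies of it.

\subsubsection{Organization.}
Section~\ref{sec:model} has the definitions and their combinatorial forms.
The necessary conditions are in Section~\ref{sec:bounds}.
Perfectly secure protocols are constructed in Section~\ref{sec:perfect}, and safe
protocols in Section~\ref{sec:safe}. Open questions are in
Section~\ref{sec:concl}, and related work is in Appendix~\ref{app:related}.

\section{Secure information transmission}
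\label{sec:model}

We use the model of~\cite{Rajsbaum}, together with the notion of perfect security
of~\cite{SS1}.

\subsection{Informative, safe and perfectly secure protocols}

Let $D$ be a deck of $n=\Na+\Nb+\Nc+\Nr$ cards, with $\Na,\Nb,\Nc\geq1$ and
$\Nr\geq0$. A \emph{deal} is a uniformly random triple $(a,b,c)$ of disjoint
subsets of $D$, of sizes $\Na,\Nb,\Nc$. A set \emph{avoids} another if they are
disjoint. Unless stated otherwise, a \emph{hand} is a possible hand of $A$.

A \emph{deterministic protocol} $P_A$ assigns a message to each hand.
A \emph{randomized protocol} assigns to each hand a distribution on a finite set
of messages. For a message $M$ that can be sent, let $w_M(a)$ be the probability
that it is sent on hand $a$. The family $\{a: w_M(a)>0\}$ is the
\emph{announcement} made by $M$. The announcements of a deterministic protocol
partition the set of hands.

\begin{definition}
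A protocol is
\begin{itemize}
\item \emph{informative}, if each $\Nb$-set is avoided by at most one member of
each announcement;
\item \emph{safe}, if for each announcement $F$, each $\Nc$-set $c$ avoided by a
member of $F$, and each card $y\notin c$, there are two members of $F$ avoiding
$c$, exactly one of which contains $y$;
\item \emph{perfectly $\delta$-secure}, where $1\leq\delta\leq\Na$, if
$\Pr[Y\subseteq a\mid M,c]=\Pr[Y\subseteq a\mid c]$ for each set $Y$ of at most
$\delta$ cards and each pair $(M,c)$ of positive probability.
\end{itemize}
\end{definition}

Perfect security implies safety. After an informative announcement, $B$ replies
with $D\setminus(a\cup b)$. If $\Nr=0$ this tells $C$ nothing new, so a two-step
solution is the same as an informative and safe protocol $P_A$.

\subsection{Protocol as vertex coloring}

The \emph{distance} between two $k$-sets $x,x'$ is $|x\setminus x'|$. It is
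preserved by taking complements. In the graph $J^d(n,k)$ the vertices are the
$k$-subsets of $D$, and two distinct ones are adjacent if their distance is at
most $d$. Two hands avoid a common $\Nb$-set exactly when their distance is at
most $\Nc+\Nr$. This gives the following known fact.

\begin{lemma}[\cite{Albert,Rajsbaum}]
\label{lem:informative}
A protocol is informative if and only if distinct members of an announcement are
always at distance greater than $\Nc+\Nr$. In particular, a deterministic protocol
is informative if and only if it is a proper coloring of $J^{\Nc+\Nr}(n,\Na)$.
\end{lemma}

Borrowing a term from~\cite{Colouring}, we call a family of hands \emph{rich} if
for every $\Nc$-set $c$ and every $y\notin c$, it has a member that avoids $c$ and
contains $y$, and a member that avoids $c\cup\{y\}$.

\begin{lemma}
\label{lem:rich}
A protocol is safe if and only if all its announcements are rich.
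\end{lemma}

\begin{proof}
Richness clearly implies safety. Let $F$ be an announcement of a safe protocol.
If a member of $F$ avoids the $\Nc$-set $c$, then for each $y\notin c$ some member
avoids $c\cup\{y\}$. Hence every $\Nc$-set at distance one from $c$ is avoided by
a member of $F$. As $J^1(n,\Nc)$ is connected, so is every $\Nc$-set, and $F$ is
rich. \qed
\end{proof}

A nonzero, nonnegative function $w$ on the $k$-sets is \emph{$t$-uniform} if, for
every $t$-set $T$, the distribution of $x\cap T$ is the same for $x$ drawn
proportionally to $w$ as for $x$ drawn uniformly. For $t\leq k$, a
\emph{$t$-design} is a nonempty family of $k$-sets such that all $t$-sets lie in
the same number of its members. By double counting and inclusion--exclusion, a
family is a $t$-design exactly when its indicator function is $t$-uniform.

The next lemma is due to Swanson and Stinson~\cite[Theorems 6.8 and 6.10]{SS2} for
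$\Nr=0$ and equitable protocols. We include a proof for the general case.

\begin{lemma}
\label{lem:uniform}
A protocol is perfectly $\delta$-secure if and only if every $w_M$ is
$(\Nc+\delta)$-uniform.
\end{lemma}

\begin{proof}
Given $M$ and $c$, the hand of $A$ is drawn proportionally to $w_M$, conditioned
on avoiding $c$. So $\Pr[Y\subseteq a\mid M,c]$ is determined by the distribution
of $a\cap(c\cup Y)$ under $w_M$, and uniformity implies security.

Conversely, let $g(X)$ be the probability that a hand drawn proportionally to
$w_M$ avoids $X$. Let $g_0(X)$ be the same probability for a uniform hand; it
depends only on $|X|$. Security and inclusion--exclusion give
$$
g(c\cup Y)=g(c)\,\frac{g_0(c\cup Y)}{g_0(c)}
\qquad (|c|=\Nc,\ |Y|\leq\delta),
$$
which holds trivially if $g(c)=0$. When $Y$ is a single card outside $c$, the
ratio is a positive constant. So $g$ agrees on $\Nc$-sets at distance one, and
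hence on all $\Nc$-sets. Since $g$ and $g_0$ have the same average over the
$\Nc$-sets, they are equal there. Thus $g=g_0$ on all sets of size between $\Nc$
and $\Nc+\delta$. For a smaller set $X$ use the identity
$\sum_{c\supseteq X}g(c)=\binom{n-\Na-|X|}{\Nc-|X|}g(X)$, which also holds for
$g_0$. Uniformity follows by inclusion--exclusion. \qed
\end{proof}

\section{General bounds}
\label{sec:bounds}

In the following theorem, the conditions $\Na\geq\Nc+2$ and $\Nb>\Nc$ are
from~\cite{Albert}, and the quadratic condition uses the counting argument of
Johnson~\cite{Johnson}. For the second part compare~\cite[Lemma 5.4]{SS2}.

\begin{theorem}[Necessary conditions]
\label{th:necessary}
Consider an informative protocol, possibly randomized.
\begin{enumerate}
\item If it is safe and $\Nr=0$, then $\Na\geq\Nc+2$ and
$\Nb>\max\{\Nc,\Nc^2/(\Na-\Nc)\}$.
\item If it is perfectly $\delta$-secure, then
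$\min\{\Na,n-\Na\}\geq2\Nc+\Nr+\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $F$ be an announcement.

(1) Put $s=\Na-\Nc$. Distinct members of $F$ share at most $s-1$ cards.
By richness, two distinct members avoid a common $\Nc$-set. Their union has at
least $\Na+\Nc+1$ cards and at most $\min\{2\Na,\Na+\Nb\}$ cards. So $\Nb>\Nc$ and
$\Na\geq2$. Take two cards $y,z$ of one member. Richness, for a $\Nc$-set that
contains $z$ but not $y$, gives a second member containing $y$. Hence $s\geq2$.

Every $(\Nc+1)$-set is avoided by a member of $F$, so $|F|\geq\Nc+2$.
Choose $f=\Nc+2$ members, and let $d_y$ be the number of them that contain $y$.
Then
$$
\frac{(f\Na)^2}{n}\leq\sum_{y\in D}d_y^2\leq f\Na+f(f-1)(s-1)=f(fs-1).
$$
So $n>\Na^2/s$, and $\Nb=n-\Na-\Nc>\Nc^2/s$.

(2) Put $t=\Nc+\delta$, $d=\Nc+\Nr$ and $j=\min\{t,\Na\}-1$.
By Lemma~\ref{lem:uniform}, every $(j+1)$-set lies in a member of $F$. So the
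members containing a fixed $j$-set cover $D$, and there are at least two of them.
By Lemma~\ref{lem:informative}, $j\leq\Na-d-1$. This forces $j=t-1$ and
$\Na\geq t+d$. The same argument for the complements of the hands gives
$n-\Na\geq t+d$. \qed
\end{proof}

\begin{remark}[Number of bits]
\label{rm:bits}
Let $d=\Nc+\Nr\leq\Na$. As observed in~\cite{Rajsbaum}, the hands inside a fixed
$(\Na+d)$-set form a clique of $J^d(n,\Na)$, and so do the hands containing a fixed
$(\Na-d)$-set. The larger clique has
$\binom{\max\{\Na,n-\Na\}+d}{d}\geq(1+\frac{n}{2d})^d$ vertices. So every
informative protocol needs $\Omega(d\log(n/d))$ bits.
\end{remark}

\section{A perfectly secure modular protocol}
\label{sec:perfect}

In this section we properly color $J^t(n,k)$ so that every color class is a
$t$-design. In all its lemmas we assume $t\geq1$ and $5000t\leq k\leq n/2$.
Here a hand is a $k$-set, $V$ is the set of hands, and $N=|V|$. A \emph{code} is a
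family of hands at pairwise distance greater than $t$. Put
$$
L=(en/t)^t\geq10^{4t}.
$$
There are at most $L$ subsets of $D$ of size at most $t$. So at most $L^2$ hands
are within distance $t$ of a given hand. Since $t\ln(en/t)$ increases with $t$,
and $5000e\leq2^{14}\leq(n/k)^{14}$, we have $\ln L\leq\frac{15k}{5000}\ln(n/k)$.
Hence
\begin{equation}
\label{eq:room}
N\geq(n/k)^k\geq L^{300}.
\end{equation}

\subsection{The inclusion lattice}

For $f\in\mathbb{R}^V$, let $Wf$ be the vector indexed by the $t$-sets with
$(Wf)(T)=\sum_{x\supseteq T}f(x)$. We identify a hand, or a family of hands, with
its indicator vector. A nonempty family $X$ is a $t$-design exactly when $WX$ is a
multiple of the all-ones vector $\one$. In particular $WV=\lambda\one$, where
$\lambda=\binom{n-t}{k-t}$.

Let $\Lambda=W\Z^V$. Fix a hand $x_0$, and let $E$ be the set of hands within
distance $t$ of it, so $|E|\leq L^2$. We show that a short vector of $\Lambda$ has
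a short representation supported on $E$.

\begin{lemma}
\label{lem:ball}
For each $f\in\Z^V$ there is $g\in\Z^E$ with $Wg=Wf$ and
$\|g\|_1\leq L^2\|f\|_1$.
\end{lemma}

\begin{proof}
It suffices to consider a single hand $x$. Pair the cards of $x_0\setminus x$ with
those of $x\setminus x_0$. For a set $S$ of these pairs, let $x_S$ be obtained from
$x_0$ by exchanging the two cards of each pair in $S$. Put
$\Delta_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}Wx_{S'}$.
Whether $x_{S'}$ contains a given $t$-set depends on at most $t$ of the pairs, so
$\Delta_S=0$ if $|S|>t$. By M\"obius inversion, $Wx=\sum_{|S|\leq t}\Delta_S$.
This is a signed sum of at most $2^tL\leq L^2$ vectors $Wx_{S'}$ with
$x_{S'}\in E$. \qed
\end{proof}

Let $\ell=\operatorname{lcm}(1,\ldots,t)$ and $\mu=\ell\binom kt$. We use two
standard facts: $\ell\leq4^t$, and $\binom tj$ divides $\ell$ for $0\leq j\leq t$.
Thus $\mu\leq L^2$. Let $\mathbf e_T$ be the unit vector of a $t$-set $T$.
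The next lemma is the local decoding property of designs used
in~\cite{KLP,Keevash1}.

\begin{lemma}
\label{lem:decode}
For each $t$-set $T$ there are $y_T\in\Z^V$ and $z_T\in\mathbb{R}^V$ with
$$
Wy_T=\mu\,\mathbf e_T,\quad \|y_T\|_1\leq L^3,\qquad
Wz_T=\mathbf e_T,\quad \|z_T\|_\infty\leq L^4/N.
$$
In particular, $\mu\one\in\Lambda$.
\end{lemma}

\begin{proof}
Fix a $(k+t)$-set $S\supseteq T$. For a hand $x\subseteq S$ with $|x\cap T|=j$,
define the integer
$$
y_T(x)=(-1)^{t-j}\,\ell\,\binom{k-j-1}{t-j}\Big/\binom tj ,
$$
and let $y_T$ vanish on all other hands. There are at most $L$ nonzero entries,
each at most $L^2$ in absolute value.

Clearly $(Wy_T)(T')=0$ if $T'\not\subseteq S$. Let $T'\subseteq S$ and
$m=|T'\setminus T|$. There are $\binom{m}{t-j}\binom{k-m}{j}$ hands $x$ with
$T'\subseteq x\subseteq S$ and $|x\cap T|=j$. Therefore
$$
(Wy_T)(T')=\frac{\ell\,(k-m)!}{t!\,(k-t-1)!}
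\sum_{j=t-m}^{t}(-1)^{t-j}\binom{m}{t-j}\frac{(k-j-1)!}{(k-j-m)!}.
$$
For $m=0$ this equals $\mu$. For $m\geq1$ the last fraction is a polynomial in $j$
of degree $m-1$. The sum is its $m$-th finite difference, which is zero.

Let $z_T$ be the average of $y_T/\mu$ over the permutations of $D$ that map $T$ to
itself. Then $Wz_T=\mathbf e_T$, $\|z_T\|_1\leq L^3$, and $z_T(x)$ depends only on
$|x\cap T|$. For $0\leq j\leq t$, a random $t$-set meets a fixed hand in exactly
$j$ cards with probability at least $1/L$. By symmetry, at least $N/L$ hands meet
$T$ in exactly $j$ cards. The bound on $\|z_T\|_\infty$ follows. \qed
\end{proof}

\begin{lemma}
\label{lem:short}
If $u\in\Lambda$ and $\|u\|_\infty\leq L$, then $u=Wg$ for some $g\in\Z^E$ with
$\|g\|_1\leq L^{12}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:ball} and division with remainder, $u=W(g_1+\mu g_2)$, where
$g_1,g_2\in\Z^E$ and the entries of $g_1$ lie in $[0,\mu)$. So
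$\|g_1\|_1\leq L^4$ and $\|Wg_1\|_1\leq L^5$. The vector $v=Wg_2=(u-Wg_1)/\mu$ is
integral, and $\|v\|_1\leq L^2+L^5\leq L^6$. Put $f=g_1+\sum_Tv(T)y_T$. Then
$Wf=u$ and $\|f\|_1\leq L^{10}$. Now apply Lemma~\ref{lem:ball} to $f$. \qed
\end{proof}

\subsection{Trades and absorbers}

The hands of $E$ are close to each other, so they cannot be used together in a
code. We simulate each of them by hands that are far apart.

\begin{lemma}
\label{lem:binary}
There are linear spaces $\Gamma_0\subset\Gamma\subseteq\F_2^k$ with
$|\Gamma|=2|\Gamma_0|\leq L^2$, such that every nonzero vector of $\Gamma$ has
weight in $[k/4,3k/4]$, and the projection of $\Gamma_0$ to any $t$ coordinates is
onto.
\end{lemma}

\begin{proof}
Let $L_0=(ek/t)^t$, so $L_0\leq L$ and $L_0\leq(5000e)^{k/5000}\leq e^{k/500}$.
Let $s=\lceil\log_2(2L_0)\rceil$, and pick $v_0,\ldots,v_s\in\F_2^k$ independently
and uniformly. Let $\Gamma$ be their span, and $\Gamma_0$ the span of
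$v_1,\ldots,v_s$.

A projection fails to be onto only if a nonzero vector of weight at most $t$ is
orthogonal to $v_1,\ldots,v_s$. This has probability at most $L_02^{-s}\leq1/2$.
There are fewer than $8L_0\leq L^2$ linear combinations of $v_0,\ldots,v_s$.
By Hoeffding's inequality, a nontrivial one has weight outside $[k/4,3k/4]$ with
probability at most $2e^{-k/8}$. As $16L_0e^{-k/8}<1/2$, some choice avoids both
failures. For that choice the $v_i$ are linearly independent. \qed
\end{proof}

\begin{lemma}[Trade]
\label{lem:trade}
Let $h$ be a hand, and $F$ a family of at most $L^{17}$ hands. There are disjoint
families $X^+,X^-$ with $WX^+-WX^-=Wh$, whose union is a code of at most $L^2$
hands, each at distance greater than $t$ from every member of $F$.
\end{lemma}

\begin{proof}
Let $h=\{h_1,\ldots,h_k\}$, and pick a uniformly random injection
$\pi:h\to D\setminus h$. For $\xi\in\F_2^k$, let $x(\xi)$ be the hand obtained from
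$h$ by replacing $h_i$ with $\pi(h_i)$ whenever $\xi_i=1$. The distance between
$x(\xi)$ and $x(\xi')$ is the weight of $\xi+\xi'$. Since $k/4>t$, the family
$x(\Gamma)$ is a code.

Whether $x(\xi)$ contains a given $t$-set depends on at most $t$ coordinates of
$\xi$. On these coordinates, both $\Gamma_0$ and its coset
$\Gamma\setminus\Gamma_0$ are uniformly distributed. Hence
$Wx(\Gamma_0)=Wx(\Gamma\setminus\Gamma_0)$. As $x(0)=h$, the families
$X^+=x(\Gamma\setminus\Gamma_0)$ and $X^-=x(\Gamma_0\setminus\{0\})$ satisfy
$WX^+-WX^-=Wh$.

If $\xi\in\Gamma$ has weight $w>0$, then $x(\xi)\setminus h$ is a uniform
$w$-subset of $D\setminus h$. Using $k/4\leq w\leq3k/4$, $n/k\geq2$
and~\eqref{eq:room}, the number of these subsets is
$$
\binom{n-k}{w}\geq\Big(\frac{2n}{3k}\Big)^{k/4}\geq\Big(\frac nk\Big)^{k/10}
\geq L^{30}.
$$
At most $L^{19}$ hands are within distance $t$ of $F$. So $X^+\cup X^-$ contains
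one of them with probability at most $L^{2}L^{19}L^{-30}<1$. \qed
\end{proof}

\begin{definition}[Absorber]
An \emph{absorber} is a code $R$ with a subfamily $R^0$, such that for every
$u\in\Lambda$ with $\|u\|_\infty\leq L$ there is $R'\subseteq R$ with
$WR'=WR^0+u$.
\end{definition}

A permutation of the deck maps an absorber to an absorber.

\begin{lemma}
\label{lem:absorber}
There is an absorber with at most $L^{17}$ hands.
\end{lemma}

\begin{proof}
For each $h\in E$, apply Lemma~\ref{lem:trade} $2\lfloor L^{12}\rfloor$ times,
always taking for $F$ all the hands chosen so far. The union $R$ of these trades is
a code with at most $2L^{16}$ hands. For each $h$, put in $R^0$ the family $X^-$
from half of its trades, and the family $X^+$ from the other half. Exchanging the
two sides of a trade adds $Wh$ in the first case, and subtracts $Wh$ in the second.
So we can add $Wg$ for any $g\in\Z^E$ with $\|g\|_\infty\leq L^{12}$, and
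Lemma~\ref{lem:short} completes the proof. \qed
\end{proof}

\subsection{The modular coloring}

Let $Q=\lceil L^{20}\rceil$. Given weights $\omega:D\to\Z_Q$, define
$$
\chi(x)=\sum_{y\in x}\omega(y)\pmod Q,\qquad V_i=\chi^{-1}(i).
$$
The \emph{test functions} are the following maps $V\to[-1,1]$: the constant $1$,
the indicators $[T\subseteq x]$, and the products
$[T\subseteq x]\,z_{T'}(x)N/L^4$, where $T,T'$ are $t$-sets. There are at most
$3L^2$ of them.

\begin{lemma}
\label{lem:modular}
The weights can be chosen so that, for every $i\in\Z_Q$, the family
$V_i\cup V_{i+1}$ is a code, and every test function $\varphi$ satisfies
$$
\Big|\sum_{x\in V_i}\varphi(x)-\frac1Q\sum_{x\in V}\varphi(x)\Big|\leq N^{2/3}.
$$
\end{lemma}

\begin{proof}
Choose the weights independently and uniformly. Each of two distinct hands has a
card that the other lacks, so the values $\chi(x)$ are uniform and pairwise
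independent. The difference $\chi(x)-\chi(x')$ depends only on the pair
$(x\setminus x',x'\setminus x)$, and adjacent hands give at most $L^2$ such pairs.
So the first property fails with probability at most $3L^2/Q$.

Each sum over $V_i$ has variance at most $N/Q$. By Chebyshev's inequality and a
union bound over $i$ and $\varphi$, the second property fails with probability at
most $3L^2N^{-1/3}$. The two bounds add up to less than $1$. \qed
\end{proof}

Fix such weights. For $i=0,\ldots,Q-1$ in turn, we choose an absorber $(R_i,R_i^0)$
with $|R_i|\leq L^{17}$, whose hands are at distance greater than $t$ from all of
$$
V_{i-1}\cup V_i\cup V_{i+1}\cup R_0\cup\cdots\cup R_{i-1}.
$$
To see that this is possible, note that $QL^{17}\leq N^{2/3}$ by~\eqref{eq:room}.
So the displayed family has at most $3N/Q+4N^{2/3}\leq4N/Q$ members. A randomly
permuted copy of the absorber of Lemma~\ref{lem:absorber} comes within distance $t$
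of it with probability at most $4L^{19}/Q<1$.

Let $U_i=V_i\setminus\bigcup_jR_j$ and $G_i=U_i\cup R_i$. The families
$G_0,\ldots,G_{Q-1}$ partition $V$, and each $G_i\cup G_{i+1}$ is a code. The
absorbers have at most $N^{2/3}$ hands in all, so every test function satisfies
\begin{equation}
\label{eq:tests}
\Big|\sum_{x\in X}\varphi(x)-\frac1Q\sum_{x\in V}\varphi(x)\Big|\leq2N^{2/3}
\qquad\text{for } X\in\{U_i,G_i\}.
\end{equation}

\subsection{Correcting the color classes}

The point of the construction is that $G_i$ has a subfamily realizing any lattice
vector close to $\frac12WG_i$.

\begin{lemma}
\label{lem:flexible}
Let $u\in\Lambda$ satisfy $\|u-\frac{\lambda}{2Q}\one\|_\infty\leq N^{3/4}$. Then
for each $i$ there is $X\subseteq G_i$ with $WX=u$.
\end{lemma}

\begin{proof}
We first find a fractional solution. Let $Z$ be the matrix with rows indexed by
$V$ and columns indexed by the $t$-sets, with $Z(x,T)=Qz_T(x)$ for $x\in U_i$, and
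$Z(x,T)=0$ otherwise. By~\eqref{eq:tests} and $Wz_T=\mathbf e_T$, every entry of
$WZ-I$ has absolute value at most $2QL^4N^{-1/3}\leq1/(2L)$. This square matrix has
at most $L$ columns. Hence $WZ$ is invertible, and
$\|(WZ)^{-1}v\|_\infty\leq2\|v\|_\infty$ for all $v$.

Take $v=u-WR_i^0-\frac12WU_i$. By~\eqref{eq:tests},
$\|v\|_\infty\leq N^{3/4}+L^{17}+N^{2/3}\leq3N^{3/4}$. So
$$
\|Z(WZ)^{-1}v\|_\infty\leq L\cdot\frac{QL^4}{N}\cdot6N^{3/4}\leq\frac12 .
$$
Adding $\frac12$ on $U_i$ to the vector $Z(WZ)^{-1}v$ gives a point of the polytope
$$
\{f\in[0,1]^{U_i}: Wf=u-WR_i^0\}.
$$

Now we round. Let $f$ be a vertex of this polytope. The columns of $W$ at its
fractional coordinates are linearly independent, so there are at most $L$ such
coordinates. Let $X'=\{x\in U_i: f(x)=1\}$. The vector $u'=u-WR_i^0-WX'$ belongs to
$\Lambda$, and its entries lie in $[0,L]$. The absorber gives $R'\subseteq R_i$
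with $WR'=WR_i^0+u'$. Take $X=X'\cup R'$. \qed
\end{proof}

\begin{theorem}[Designs that are codes]
\label{th:designs}
If $t\geq1$ and $\min\{k,n-k\}\geq5000t$, then $J^t(n,k)$ has a proper coloring
with at most $(en/t)^{21t}$ colors, in which every color class is a $t$-design.
\end{theorem}

\begin{proof}
Taking complements preserves distances and $t$-uniformity, so assume $k\leq n/2$.
For $0\leq i<Q$, let $\lambda_i$ be a multiple of $\mu$ within $\mu$ of
$(i+\frac12)\lambda/Q$. Put
$$
u_i=\lambda_i\one-W(G_0\cup\cdots\cup G_{i-1}).
$$
By Lemma~\ref{lem:decode}, $u_i\in\Lambda$. By~\eqref{eq:tests}
and~\eqref{eq:room},
$\|u_i-\frac{\lambda}{2Q}\one\|_\infty\leq\mu+2QN^{2/3}\leq N^{3/4}$.
Lemma~\ref{lem:flexible} gives $X_i\subseteq G_i$ with $WX_i=u_i$.
Let $F_i=G_0\cup\cdots\cup G_{i-1}\cup X_i$, and let $F_{-1}=\emptyset$ and
$F_Q=V$. Then
$$
F_{-1}\subseteq F_0\subseteq\cdots\subseteq F_Q,
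$$
and every $WF_i$ is a multiple of $\one$. So the nonempty differences
$F_i\setminus F_{i-1}$ are $t$-designs that partition $V$. There are at most
$Q+1\leq L^{21}$ of them. Each is a code, because it is contained in
$G_{i-1}\cup G_i$, where $G_{-1}=G_Q=\emptyset$. \qed
\end{proof}

Taking $k=\Na$ and applying Lemmas~\ref{lem:informative} and~\ref{lem:uniform}, we
get the following.

\begin{theorem}[Perfect security]
\label{th:perfect}
Let $\Nc,\delta\geq1$, $\Nr\geq0$ and $t=\Nc+\Nr+\delta$.
If $\min\{\Na,n-\Na\}\geq5000t$, then there is a deterministic, informative and
perfectly $\delta$-secure protocol that sends $O(t\log(n/t))$ bits.
\end{theorem}

By Theorem~\ref{th:necessary}, the hypothesis is necessary up to the constant.
By Remark~\ref{rm:bits}, the number of bits has the optimal order when
$\delta=O(\Nc+\Nr)$. The announcements are $(\Nc+\Nr+\delta)$-designs, so the
security also holds conditionally on the $\Nr$ undealt cards, which $B$'s reply
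reveals.

\section{Safe protocols from templates}
\label{sec:safe}

In this section $\Nr=0$, and a hand is again an $\Na$-set.
Theorem~\ref{th:perfect} covers the signatures with $\Na,\Nb\geq10^4\Nc$. We now
deal with those where $\Na$ or $\Nb$ is smaller. Put $N=\binom n\Na$ and
$J=\lceil40\ln(2N)\rceil$.

\subsection{From a template to a coloring}

\begin{definition}[Template]
A \emph{template} is a list of families of hands, called \emph{slots}, at most half
of which are marked \emph{mandatory}, such that
\begin{enumerate}
\item each slot has at least $J$ hands;
\item hands from different slots are at distance greater than $\Nc$;
\item every family that has a hand from each mandatory slot is rich.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:template}
If there is a template, then there is a deterministic, informative and safe
protocol.
\end{lemma}

\begin{proof}
Shrink each slot to exactly $J$ hands. Let $\ell$ be the number of slots. They are
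disjoint, so $\ell J\leq N$. Apply $\lceil4N/(3\ell)\rceil$ independent uniform
permutations of $D$ to the template.

Fix a hand. Over all these copies, the number of slots containing it is binomial,
with mean at least $4J/3$. The number of mandatory slots containing it is binomial,
with mean at most $2J/3+1/2\leq3J/4$. By the Chernoff bounds, the probability that
the first number is below $J$, or the second is above $J$, is at most
$2e^{-J/36}<1/N$. So we can fix copies such that every hand lies in at least $J$
slots, and in at most $J$ mandatory slots.

Consider the bipartite incidence graph between the hands and the slots of all the
copies. Every slot has degree $J$. By Hall's theorem, one matching covers all the
hands, and another covers all the mandatory slots. The Mendelsohn--Dulmage
theorem~\cite{MD} says that if a set of vertices on one side of a bipartite graph
is covered by a matching, and so is a set on the other side, then a single matching
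covers both sets. Take such a matching, and color each hand by the copy to which
its slot belongs.

A color class has at most one hand matched to each slot of its copy, and one
matched to each mandatory slot. Lemmas~\ref{lem:informative} and~\ref{lem:rich}
complete the proof. \qed
\end{proof}

Our slots will be defined by \emph{boxes}. A box is a pair $(Z,H)$ with
$Z\subseteq H\subseteq D$. We call $Z$ its \emph{core} and $H$ its \emph{hull}.

\subsection{When $\Na$ is close to $\Nc$}

\begin{lemma}
\label{lem:smallA}
There is an absolute constant $K_1$ such that a template exists whenever
$s=\Na-\Nc\geq2$ and $n\geq K_1\Na^2/s$.
\end{lemma}

\begin{proof}
Let $\varepsilon=10^{-6}$ and $m=\lfloor\varepsilon\sqrt{ns}\rfloor$. We have
$n\geq K_1\Na$. Taking $K_1$ large, we may assume that $n$ is large, $m\geq100\Na$
and $m^2\geq\varepsilon^2n$. We will construct a list of boxes, at most half of
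them mandatory, such that
\begin{itemize}
\item[(i)] each core has at most $\Na-2$ cards, and each hull has at least $m$;
\item[(ii)] the hulls of two different boxes share fewer than $s$ cards;
\item[(iii)] for each card $y$ and each set $X\not\ni y$ with $|X|<\Na$, some
mandatory box \emph{serves} $(y,X)$, meaning that its core contains $y$ and its
hull avoids $X$.
\end{itemize}

These boxes give a template, where the slot of $(Z,H)$ consists of the hands $a$
with $Z\subseteq a\subseteq H$. Indeed, by (i) a slot has at least
$\binom{m-\Na+2}{2}\geq\varepsilon^2n/3$ hands. This is at least $J$ for large
$K_1$, since $\ln N\leq\Na\ln(en/\Na)\leq(n/K_1)\ln(eK_1)$. By (ii), hands from
different slots are at distance greater than $\Nc$. For richness, given $c$ and
$y\notin c$, apply (iii) to $(y,c)$ and to $(y',c\cup\{y\})$, where $y'$ is any
other card outside $c$. This is allowed because $\Nc+1<\Na$.

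The construction depends on the size of $s$. Note that $\Na\geq3$, so a single card
is a legal core.

\medskip\noindent
\emph{Case 1: $s\leq12$.}
Take a prime $q$ with $\sqrt n\leq q\leq2\sqrt n$. Place the cards on distinct
points of $\F_q^2$, filling one column after another. At least
$\lfloor\sqrt n/2\rfloor\geq m$ columns are full. Group the nonempty columns into
\emph{strips}, each with at most $2m$ columns, of which at least $m$ are full.
For each strip and each nonvertical line we make a box. Its hull consists of the
cards of that strip on that line. Thus hulls have at least $m$ cards, and two of
them share at most one.

Split each strip into at most $\lceil2m/(\Na-2)\rceil$ \emph{bundles} of at most
$\Na-2$ columns. Assign $\Na$ slopes to each bundle, using no slope twice within a
strip. The number of slopes used in a strip is at most $6m+\Na\leq7m\leq q/2$.
If the slope of a box is assigned to a bundle of its strip, the box is mandatory,
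and its core is the part of its hull in that bundle. The other boxes have empty
cores.

Each card $y$ lies in the cores of $\Na$ mandatory boxes, whose hulls meet pairwise
only in $y$. A set $X\not\ni y$ of fewer than $\Na$ cards cannot meet all these
hulls. So (iii) holds.

\medskip\noindent
\emph{Case 2: $13\leq s\leq\ln n$.}
Let $w=\lfloor(s-1)/12\rfloor\geq s/24$, and take a prime $q$ with
$\sqrt{n/w}\leq q\leq2\sqrt{n/w}$. Place the cards on $\F_q^2$, with $w$ cards per
point, filling one column after another until the cards run out. For a polynomial
$f$ over $\F_q$ of degree at most $12$, let $G_f$ be the set of cards on its graph.
Then
$$
|G_f|\geq w\big\lfloor\tfrac12\sqrt{n/w}\big\rfloor\geq\sqrt{ns}/15\geq4m,
\qquad |G_f\cap G_{f'}|\leq12w<s\quad(f\neq f').
$$
Independently for each $f$, make a box as follows. It is mandatory with probability
$1/3$. Its core is a uniformly random card of $G_f$. Each other card of $G_f$ joins
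its hull with probability $1/2$. Property (ii) always holds. There are $q^{13}$
boxes, and a hull has fewer than $m$ cards with probability at most $e^{-m/4}$.
So with probability $1-o(1)$, property (i) holds and at most half of the boxes are
mandatory.

Fix $(y,X)$ as in (iii). There are $q^{12}\geq6n^4$ polynomials with $y\in G_f$.
A card in a different column from $y$ lies in $G_f$ for a fraction $1/q$ of them.
So their average value of $|G_f\cap X|$ is at most
$$
w+\Na/q\leq w+\sqrt{sw/K_1}\leq s/2 .
$$
Hence at least $3n^4$ of them have $|G_f\cap X|\leq s$. The box of each of these
is mandatory and serves $(y,X)$ with probability at least
$2^{-s}/(3n)\geq1/(3n^2)$. So $(y,X)$ fails with probability at most $e^{-n^2}$.
There are at most $n2^n$ pairs $(y,X)$, so (iii) holds with probability $1-o(1)$.

\medskip\noindent
\emph{Case 3: $s>\ln n$.}
For each card $y$ make $2\lceil n^2e^s\rceil$ boxes with core $\{y\}$, half of them
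mandatory. There are at most $e^{5s}$ boxes in all. Each other card joins a hull
independently with probability $p=2m/n\leq1/2$.

A hull has fewer than $m$ cards with probability at most $e^{-m/4}\leq e^{-25s}$.
Two hulls that share $s$ cards share at least $s-2$ outside their cores. Since
$np^2\leq4\varepsilon^2s$, this has probability at most
$$
\binom{n}{s-2}p^{2(s-2)}\leq(8e\varepsilon^2)^{s/2}\leq e^{-11s}.
$$
A box with core $\{y\}$ serves $(y,X)$ with probability at least
$(1-p)^{\Na}\geq e^{-2p\Na}\geq e^{-s}$. So $(y,X)$ fails with probability at most
$e^{-n^2}$. By union bounds, (i), (ii) and (iii) hold with probability $1-o(1)$.
\qed
\end{proof}

\subsection{When $\Nb$ is close to $\Nc$}

Here the boxes describe the complements of the hands. We use the Lov\'asz local
lemma~\cite{AS} in the following form. Suppose that for each bad event, its
probability and those of its neighbors in a dependency graph add up to at most
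$1/4$. Then with positive probability no bad event occurs.

\begin{lemma}
\label{lem:smallB}
There is an absolute constant $K_2$ such that a template exists whenever
$\Nc+2\leq\Nb\leq10^4\Nc$ and $(\Nb-\Nc-1)\ln(\Na/\Nc)\geq K_2\Nc$.
\end{lemma}

\begin{proof}
Let $g=\Nb-\Nc-1\geq1$ and $\rho=n/\Nb$. The hypothesis gives
$\ln(\Na/\Nc)\geq10^{-4}K_2$. Taking $K_2$ large, we may assume that $\rho$ is
large and $\rho\geq\sqrt{\Na/\Nc}$. The implied constants below do not depend on
$K_2$. Since $N=\binom{n}{\Nb+\Nc}$, we have $J=O(\Nb\ln\rho)$. Put
$$
\theta=\lceil J^{1/(\Nb-1)}\rceil,\qquad m=\Nc+1+\theta(\Nb-1).
$$
Then $m\leq2\theta\Nb=O(\Nb\ln\rho)$, so $m<n$. Also
$\binom m\Nb\leq(2e\theta)^{\Nb}\leq(4e)^{\Nb}J^2$.

For each $\Nc$-set $c$ and each $y\notin c$ make four boxes, with independent
random hulls. Two have core $c\cup\{y\}$, and the hull is a uniform $m$-set
containing it. Two have core $c$, and the hull is a uniform $m$-set containing $c$
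but not $y$. One box of each kind is mandatory. There are
$\ell=4(\Nc+1)\binom{n}{\Nc+1}$ boxes.

The slot of $(Z,H)$ consists of the hands $a$ with
$Z\subseteq D\setminus a\subseteq H$. It has at least
$\binom{\theta(\Nb-1)}{\Nb-1}\geq\theta^{\Nb-1}\geq J$ members. A hand in a slot of
the first kind avoids $c\cup\{y\}$. A hand in a slot of the second kind avoids $c$
and contains $y$. This gives richness. The complements of the hands have
$\Nb+\Nc$ cards, so we have a template if no two hulls share $\Nb$ cards.

By symmetry, the hull of a uniformly chosen box is a uniform $m$-set. So the
expected number of hulls that share at least $\Nb$ cards with a fixed $m$-set is at
most
$$
\ell\,\frac{\binom m\Nb^2}{\binom n\Nb}
\leq\frac{4(\Nc+1)(4e)^{2\Nb}J^4}{(\rho-1)^g}
\leq e^{O(\Nc)}\rho^{-g/2}
\leq e^{O(\Nc)-K_2\Nc/4}\leq\frac18 .
$$
For each two boxes, consider the bad event that their hulls share at least $\Nb$
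cards. The probabilities of the bad events involving any one box add up to at most
$1/8$. Each bad event is independent of the set of all those that involve neither
of its two boxes. So the local lemma applies. \qed
\end{proof}

\subsection{The solvable signatures}

\begin{theorem}[Safety]
\label{th:safe}
There is an absolute constant $K$ with the following property. Let $\Nc\geq1$ and
$\Nr=0$, and suppose that either
\begin{enumerate}
\item $\Na\geq\Nc+2$ and $\Nb\geq K\max\{\Nc,\Nc^2/(\Na-\Nc)\}$, or
\item $\Na\geq K\Nc$ and $\Nb\geq\Nc+1+K\Nc/\ln(\Na/\Nc)$.
\end{enumerate}
Then there is a deterministic, informative and safe protocol, and the least number
of bits sent by such a protocol is $\Theta(\Nc\log(n/\Nc))$.
\end{theorem}

\begin{proof}
Take $K=\max\{10^4,10^8K_1,K_2\}$. If $\Na,\Nb\geq10^4\Nc$, use
Theorem~\ref{th:perfect} with $\delta=1$.

Otherwise, under the first hypothesis $\Na<10^4\Nc$. Then
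$n\geq K\Nc^2/(\Na-\Nc)\geq K_1\Na^2/(\Na-\Nc)$, and Lemma~\ref{lem:smallA} gives a
template. Under the second hypothesis $\Nc+2\leq\Nb<10^4\Nc$, and
Lemma~\ref{lem:smallB} gives a template. In both cases Lemma~\ref{lem:template}
gives a protocol. It uses at most $N$ messages, and $\log N=O(\Nc\log(n/\Nc))$
because $\min\{\Na,n-\Na\}=O(\Nc)$.

The lower bound on the number of bits is Remark~\ref{rm:bits}. \qed
\end{proof}

For fixed $\Nc$ and a large deck, only the case $\Nb=\Nc+1$ remains. Recall that a
\emph{Steiner system} $S(t,k,n)$ is a $t$-design in which every $t$-set lies in
exactly one block. It can exist only if $\binom{k-i}{t-i}$ divides
$\binom{n-i}{t-i}$ for $0\leq i<t$. Keevash~\cite[Theorem 1.2]{Keevash2} proved
that, for fixed $k>t$ and all large $n$ satisfying these conditions, the $k$-sets
can be partitioned into such systems.

\begin{corollary}
\label{cor:fixed}
For each $\Nc\geq1$ there is $n_0$ such that, for $\Nr=0$ and $n\geq n_0$, the
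following conditions are equivalent.
\begin{enumerate}
\item There is a randomized, informative and safe protocol.
\item There is a deterministic, informative and safe protocol.
\item $\Na\geq\Nc+2$, and either $\Nb\geq\Nc+2$, or else $\Nb=\Nc+1$ and
$\binom{2\Nc+1-i}{\Nc+1-i}$ divides $\binom{n-i}{\Nc+1-i}$ for $0\leq i\leq\Nc$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{th:necessary}, we may assume $\Na\geq\Nc+2$ and $\Nb\geq\Nc+1$.
If $\Nb\geq K\Nc^2$, the first part of Theorem~\ref{th:safe} gives a deterministic
protocol. If $\Nc+2\leq\Nb<K\Nc^2$ and $n$ is large, then $\Na\geq\Nc e^{K\Nc}$, and
the second part gives one.

Let $\Nb=\Nc+1$, and consider the complements of the hands in an announcement of an
informative and safe protocol. They have $2\Nc+1$ cards. Every $(\Nc+1)$-set lies
in at most one of them by Lemma~\ref{lem:informative}, and in at least one by
Lemma~\ref{lem:rich}. So they form an $S(\Nc+1,2\Nc+1,n)$, and the divisibility
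conditions hold.

Conversely, under these conditions Keevash's theorem partitions the
$(2\Nc+1)$-sets into such systems. In each system the blocks are at distance
greater than $\Nc$, and they cover every $(\Nc+1)$-set. Every $\Nc$-set $c$ lies in
two blocks that meet only in $c$, so one of the two misses any given $y\notin c$.
Thus the complements of the blocks form a rich family, and we get a deterministic,
informative and safe protocol. \qed
\end{proof}

\begin{remark}[Complements]
The conditions are not symmetric under $\Na\mapsto n-\Na$. For large $n$, the
signature $(3,n-4,1)$ is always solvable, while $(n-3,2,1)$ is solvable only if
$n\equiv1,3\pmod6$. So the duality of safe protocols stated
in~\cite[Section 4.2]{Rajsbaum} does not hold in general for $\Nc=1$.
We have not used it.
\end{remark}

\section{Conclusions}
\label{sec:concl}

We have determined, up to an absolute constant factor, the signatures that have a
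safe two-step protocol when all cards are dealt, and the signatures that have a
perfectly secure one. At this precision randomization does not help. Within the
ranges of our constructions, safety and perfect $1$-security increase the number of
bits by at most a constant factor.

Our constants are far from optimal, so the theorems say nothing new about the
solvability of small decks, apart from the necessary conditions. It would be
interesting to find the asymptotic boundary when $\Na$, $\Nb$ and $\Nc$ are all
proportional to $n$. This may depend on the best rate of constant weight codes,
which is unknown. For perfect security, we do not know whether
$\Na\geq(1+o(1))(2\Nc+\delta)$ suffices as soon as $\Nr=0$, $\Nc\to\infty$ and
$\Nb/\Na\to\infty$.

Our proofs show that the protocols exist, but they do not give efficient algorithms
for $A$ and $B$. We have also not considered protocols with more than two steps,
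which can solve further signatures~\cite{Colouring}.

\begin{thebibliography}{99}

\bibitem{Albert}
Albert, M.H., Aldred, R.E.L., Atkinson, M.D., van Ditmarsch, H., Handley, C.C.:
Safe communication for card players by combinatorial designs for two-step
protocols. Australas. J. Combin. \textbf{33}, 33--46 (2005)

\bibitem{Alon}
Alon, N.: Blocking partial designs and block-compatible sequences. Manuscript

\bibitem{AS}
Alon, N., Spencer, J.H.: The Probabilistic Method, 4th edn. Wiley (2016)

\bibitem{BF}
Beck, J., Fiala, T.: ``Integer-making'' theorems. Discrete Appl. Math.
\textbf{3}, 1--8 (1981)

\bibitem{Additive}
Cord\'on-Franco, A., van Ditmarsch, H., Fern\'andez-Duque, D., Joosten, J.J.,
Soler-Toscano, F.: A secure additive protocol for card players.
Australas. J. Combin. \textbf{54}, 163--176 (2012)

\bibitem{Colouring}
Cord\'on-Franco, A., van Ditmarsch, H., Fern\'andez-Duque, D., Soler-Toscano, F.:
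A colouring protocol for the generalized Russian cards problem. arXiv:1207.5216

\bibitem{Geometric}
Cord\'on-Franco, A., van Ditmarsch, H., Fern\'andez-Duque, D., Soler-Toscano, F.:
A geometric protocol for cryptography with cards. arXiv:1301.4289

\bibitem{CK}
Cyriac, A., Murali Krishnan, K.: Lower bound for the communication complexity of
the Russian cards problem. arXiv:0805.1974

\bibitem{Ditmarsch}
van Ditmarsch, H.: The Russian cards problem. Studia Logica \textbf{75}, 31--62
(2003)

\bibitem{FW}
Fischer, M.J., Wright, R.N.: Bounds on secret key exchange using a random deal of
cards. J. Cryptology \textbf{9}(2), 71--99 (1996)

\bibitem{GS}
Graham, R.L., Sloane, N.J.A.: Lower bounds for constant weight codes.
IEEE Trans. Inform. Theory \textbf{26}(1), 37--43 (1980)

\bibitem{GJ}
Graver, J.E., Jurkat, W.B.: The module structure of integral designs.
J. Combin. Theory Ser. A \textbf{15}, 75--90 (1973)

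\bibitem{Johnson}
Johnson, S.M.: A new upper bound for error-correcting codes.
IRE Trans. Inform. Theory \textbf{8}(3), 203--207 (1962)

\bibitem{Keevash1}
Keevash, P.: The existence of designs. arXiv:1401.3665

\bibitem{Keevash2}
Keevash, P.: The existence of designs II. arXiv:1802.05900

\bibitem{KLP}
Kuperberg, G., Lovett, S., Peled, R.: Probabilistic existence of regular
combinatorial structures. arXiv:1302.4295

\bibitem{LRV}
Lovett, S., Rao, S., Vardy, A.: Probabilistic existence of large sets of designs.
arXiv:1704.07964

\bibitem{MD}
Mendelsohn, N.S., Dulmage, A.L.: Some generalizations of the problem of distinct
representatives. Canad. J. Math. \textbf{10}, 230--241 (1958)

\bibitem{Rajsbaum}
Rajsbaum, S.: A distributed computing perspective of unconditionally secure
information transmission in Russian cards problems. arXiv:2009.13644 (2020)

\bibitem{RRS}
R\"odl, V., Ruci\'nski, A., Szemer\'edi, E.: A Dirac-type theorem for 3-uniform
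hypergraphs. Combin. Probab. Comput. \textbf{15}, 229--251 (2006)

\bibitem{SS1}
Swanson, C.M., Stinson, D.R.: Combinatorial solutions providing improved security
for the generalized Russian cards problem. arXiv:1207.1336

\bibitem{SS2}
Swanson, C.M., Stinson, D.R.: Additional constructions to solve the generalized
Russian cards problem using combinatorial designs. Electron. J. Combin.
\textbf{21}(3), P3.29 (2014). Numbering as in arXiv:1401.1526

\bibitem{Wilson}
Wilson, R.M.: The necessary conditions for $t$-designs are sufficient for
something. Utilitas Math. \textbf{4}, 207--215 (1973)

\bibitem{Winkler}
Winkler, P.: The advent of cryptology in the game of bridge. Cryptologia
\textbf{7}(4), 327--332 (1983)

\end{thebibliography}

\appendix
\section{Related work}
\label{app:related}

\subsection{Russian cards}

Most earlier work looks for a single good announcement, which $A$ permutes at
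random so that it includes her hand. A deterministic protocol needs a partition of
all hands into good announcements. Albert et al.~\cite{Albert} already solve
signatures $(\Na,2,1)$ with Steiner triple systems, the first instance of the
boundary case in Corollary~\ref{cor:fixed}. Cyriac and Murali Krishnan~\cite{CK}
give an impossibility result for two steps when $\Na=\Nb$. With four steps, $C$ may
hold more cards than $A$~\cite{Colouring}.

Swanson and Stinson~\cite{SS2} show that an $S(t,\Na,n)$ gives an informative and
perfectly $(t-\Nc)$-secure protocol when $\Nc\leq\min\{t-1,\Na-t\}$. They obtain an
infinite family with $\Nc=2$, and a solution for $(8,13,3)$. With Keevash's
theorems~\cite{Keevash1,Keevash2}, their construction covers every fixed
$\Na\geq2\Nc+\delta$, for sufficiently large decks that satisfy divisibility
conditions. Theorem~\ref{th:perfect} needs $\Na$ to be larger by a constant factor,
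but it has no divisibility conditions, and the deck can be linear in $\Nc+\delta$.

\subsection{Combinatorial designs}

Kuperberg, Lovett and Peled~\cite{KLP} use a local central limit theorem to prove
that $t$-designs with $(O(n/t))^{O(t)}$ blocks exist. Lovett, Rao and
Vardy~\cite{LRV} extend the method to partitions of the $k$-sets into designs of
equal size. Neither result controls the distance between blocks, which is what
makes a protocol informative. The classes in Theorem~\ref{th:designs} need not have
equal sizes.

Several ingredients of Section~\ref{sec:perfect} are known. The lattice $\Lambda$,
and trades obtained by exchanging pairs of points, go back to Graver and
Jurkat~\cite{GJ} and Wilson~\cite{Wilson}. Reserving a structure that repairs any
small error is the absorbing method~\cite{RRS}, a form of which was used for
designs by Keevash~\cite{Keevash1}. The rounding at a vertex of a polytope is in
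the spirit of Beck and Fiala~\cite{BF}. What is specific to our setting is an
absorber that is itself a code, of size $(n/t)^{O(t)}$ uniformly in $t$, and the
chain of nested designs that passes through the modular color classes.

\subsection{Coding theory and finite geometry}

Coloring a set by the sum of its elements in an abelian group is the method of
Graham and Sloane~\cite{GS}, applied to informative protocols in~\cite{Rajsbaum}.
Case~1 of Lemma~\ref{lem:smallA} uses the familiar fact that a few cards cannot
block all the lines through a point~\cite{Albert,Colouring}. Case~2 combines
Reed--Solomon codes with random thinning. The idea that random subsets of lines are
harder to block than the lines themselves appears in work of Alon~\cite{Alon}.

\end{document}
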